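# Worst-Case Convergence of Windowed Type I Anderson Acceleration on Linear Contractions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Walker and Ni showed that, without truncation, the two basic forms of Anderson acceleration reproduce GMRES (Type II) and the Arnoldi method (Type I) on linear problems. With a sliding window of any depth $m$, the Type II method still converges on every linear contraction of norm at most $c$, with factor at most $c$. We show that the Type I method behaves very differently. Take the worst case over all dimensions, all such contractions, and all initial windows. The depth needed for convergence is then $\exp\big((\pi^2/4+o(1))/\sqrt{1-c^2}\big)$ as $c\to1$, and the constant $\pi^2/4$ is sharp. As $m\to\infty$, the worst-case factor tends to an explicit quotient of theta functions. At $c=0.99$, this limit is about $1-10^{-7}$. Both lower bounds also hold from the standard one-point start if finitely many steps carry arbitrarily small relative errors. For the standard start in exact arithmetic, we prove that the factor can exceed $c$ for every $m$ and $c$, and that at every depth the method diverges on some linear contraction.

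**Key words.** Anderson acceleration, multisecant methods, Arnoldi method, worst-case convergence, conformal mapping

**AMS subject classifications.** 65H10, 65F10, 30C20

## 1. Introduction

We seek a fixed point $x_*$ of a map $g:\mathbb R^d\to\mathbb R^d$. Write $f(x)=g(x)-x$ and $f_k=f(x_k)$, and let $\Delta$ denote a forward difference. Our subject is the following member of the Anderson family of Fang and Saad [2].

**Algorithm T1. Windowed Type I Method.**

> Given $x_0$ and $m\ge1$, set $x_1=g(x_0)$. For $k=1,2,\dots$
>
> 1. Set $m_k=\min\{m,k\}$.
> 2. Set $\mathcal X_k=(\Delta x_{k-m_k},\dots,\Delta x_{k-1})$ and $\mathcal F_k=(\Delta f_{k-m_k},\dots,\Delta f_{k-1})$.
> 3. Solve $\mathcal X_k^T\mathcal F_k\gamma_k=\mathcal X_k^Tf_k$.
> 4. Set $y_k=x_k-\mathcal X_k\gamma_k$ and $x_{k+1}=y_k+f_k-\mathcal F_k\gamma_k$.

Replacing $\mathcal X_k^T$ by $\mathcal F_k^T$ in step 3 gives the Type II method, which is Anderson's original one [1]. For linear $g$ and $m=\infty$, Walker and Ni [13] proved under nonstagnation hypotheses that $y_k$ is the Arnoldi iterate in the Type I case and the GMRES iterate in the Type II case. They treat the two methods in parallel and extend the parallel, in a remark, to truncated versions. We ask how much of the convergence of the untruncated Type I method survives truncation.

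For Type II, the corresponding question has a favorable answer. Toth and Kelley [12] showed that every depth gives a factor at most $c$ on a linear contraction of norm $c$. They also proved a local nonlinear result under a bound on the coefficients. Garner, Lerman, and Zhang [3] improved the factor for symmetric matrices, and Lerman and Zhang [5] characterized the contractions for which it is always below $c$. The failures of Type II on contractions found in [7], [10] use nonlinear maps.

Less is known about Type I. Zhang, O'Donoghue, and Boyd [15] obtained global convergence after adding regularization, restarts, and a safeguard. Wei, Bao, Liu, and Yang [14] analyzed a restarted version and noted that it was unclear whether the limited-memory Type II results have Type I analogues.

To state our answer, we call the output of Algorithm T1 a *standard run*. A *run* is any sequence in which $x_0,\dots,x_m$ are arbitrary and the algorithm is followed for $k\ge m$. The *factor* of a sequence is $\limsup_k\|x_k-x_*\|^{1/k}$. For $0<c<1$, let $R_m(c)$ be the supremum of the factors of all runs, in all dimensions, for all $g(x)=Ax+b$ with $\|A\|\le c$.

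In section 2, we determine $\lim_{m\to\infty}R_m(c)$. In section 3, we show that the depth at which $R_m(c)$ falls below one is exponential in $(1-c)^{-1/2}$, and we find the constant in the exponent. Section 4 treats the standard start. There we show that the Toth–Kelley bound fails for Type I in exact arithmetic for every $m$ and $c$, and that arbitrarily small step errors suffice to reach the lower bounds of sections 2 and 3. Section 5 compares sliding with restarting, and section 6 summarizes.

Several of our tools have precedents. Lerman and Zhang [5] pair polynomial certificates with moment conditions on the circle to decide when Type II improves on $c$. We use a pairing of the same general kind, with different certificates and moments. Our upper bound is a multiplier argument in the manner of integral quadratic constraints [6], [8]. Our lower bounds use nodes of the kind found in quadrature on the circle [4], and the simplest choice gives the cotangent sums that occur for conjugate trigonometric polynomials [11].

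Norms are Euclidean or induced by the Euclidean norm. Throughout,
$$n=m+1,\qquad \sigma=\sqrt{1-c^2}\,/c .$$

## 2. The worst-case factor at large depth

**Assumption 2.1.**

- $g(x)=Ax+b$, with $\|A\|\le c$ and $0<c<1$.
- The origin has been moved to $x_*$, so that $b=0$.

Under this assumption, $\langle v,(I-A)v\rangle\ge(1-c)\|v\|^2$. Thus step 3 is solvable, and $y_k$ is unique even if $\mathcal X_k$ is rank-deficient. The step is characterized by
$$
\begin{gathered}
y_k\in\operatorname{aff}\{x_{k-m_k},\dots,x_k\},\qquad x_{k+1}=Ay_k,\\
\langle (I-A)y_k,\;y_k-x_j\rangle=0\quad(k-m_k\le j\le k).
\end{gathered}\tag{2.1}
$$
If $x=y_k+v$ lies in this affine hull, then $f(x)=f(y_k)-v+Av$ and $v\perp f(y_k)$. Hence
$$
\|f(x)\|\ge\sqrt{\|f(y_k)\|^2+\|v\|^2}-c\|v\|\ge\sqrt{1-c^2}\,\|f(y_k)\|.\tag{2.2}
$$
Taking $x=x_k$ gives $R_m(c)\le1/\sigma$, which proves convergence only for $c<1/\sqrt2$.

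Sharper bounds involve the open ellipse with foci $\pm1$ and semiaxes $1/c$ and $\sigma$,
$$
E_c=\{z\in\mathbb C:\ |1+z|<c^{-1}+c\operatorname{Re}z\}.
$$
Let $H$ map the unit disk conformally onto $E_c$, with $H(0)=0$ and $H'(0)>0$. Its Taylor coefficients are real, it increases on $(-1,1)$, and it extends analytically across the circle with $H'\ne0$. Define
$$\rho_*=\rho_*(c)=H^{-1}(1).$$
Put $\xi=\operatorname{arsinh}\sigma$. By Schwarz's formula [9, Chap. VI], $H^{-1}(z)=\sqrt{\mathsf k}\,\operatorname{sn}\big((2\mathsf K/\pi)\arcsin z;\mathsf k\big)$, where the modulus $\mathsf k$ has nome $e^{-4\xi}$ and $\mathsf K$ is the corresponding complete elliptic integral. Therefore
$$
\rho_*=\sqrt{\mathsf k}
=\frac{\sum_{j\in\mathbb Z}e^{-4\xi(j+1/2)^2}}{\sum_{j\in\mathbb Z}e^{-4\xi j^2}}
=\frac{\sum_{j\in\mathbb Z}(-1)^je^{-\pi^2j^2/(4\xi)}}{\sum_{j\in\mathbb Z}e^{-\pi^2j^2/(4\xi)}},\tag{2.3}
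$$
the last equality by Poisson summation.

**Theorem 2.2.** *For every $c\in(0,1)$,*
$$\lim_{m\to\infty}R_m(c)=\rho_*(c).$$
*For each $0<\rho<\rho_*$ and all large $m$, a run with factor $\rho$ exists for a real normal matrix of order $m+1$ and norm at most $c$.*

*Remark 2.3.* Since $E_c$ is a proper subset of the disk of radius $1/c$, the Schwarz lemma gives $\rho_*>c$. By (2.3),
$$1-\rho_*\sim4e^{-\pi^2/(4\sigma)}\qquad(c\to1).\tag{2.4}$$
For example, $\rho_*(0.9)\approx0.980$ and $1-\rho_*(0.99)\approx1.1\times10^{-7}$.

The proof needs some notation. A *node set* consists of $n$ distinct points $\zeta_j=e^{i\theta_j}\ne1$ and is closed under conjugation. For a node set and $\rho>0$, put
$$
\ell_j=\prod_{l\ne j}\frac1{1-\zeta_j/\zeta_l},\qquad
v_j=\frac{\rho\,\ell_j}{\zeta_j-\rho},\qquad
S=\sum_{j=1}^n\omega(v_j),\tag{2.5}
$$
where
$$
\omega(v)=\sqrt{(\operatorname{Re}v)^2+\sigma^2|v|^2}-\operatorname{Re}v
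=\max_{z\in\overline{E_c}}\operatorname{Re}\big(v(z-1)\big).
$$
The maximum is attained where the outward normal has direction $\bar v$. If $\Omega(w)=\prod_j(1-w/\zeta_j)$, then $\ell_j=-1/(\zeta_j\Omega'(\zeta_j))$.

*Proof.* By Lemmas 2.4 and 2.5 below, the theorem follows from two claims.

*Claim 1.* If $\rho_*<\rho<1$ and $n$ is large, then some real polynomial $h$ of degree at most $n$ maps the unit circle into $E_c$ and has $h(0)=0$ and $h(\rho)=1$.

*Claim 2.* If $0<\rho_1<\rho_*$ and $n$ is large, then there are node sets, continuous in $\rho\in[0,\rho_1]$, for which $S<1$.

For Claim 1, write $H(w)=\sum_jH_jw^j$. The Fejér mean
$$h_n(w)=\sum_{j=1}^n\Big(1-\frac j{n+1}\Big)H_jw^j$$
maps the circle into $\overline{E_c}$, by convexity. The area formula gives $\sum_jjH_j^2=\sigma/c$. By the Cauchy–Schwarz inequality,
$$
|H(\rho)-h_n(\rho)|\le\frac1{n+1}\sum_jj|H_j|\rho^j
\le\frac{\sqrt{\sigma/c}}{n+1}\,\frac{\rho}{1-\rho^2}.\tag{2.6}
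$$
Once the right side is less than $H(\rho)-1$, we have $h_n(\rho)>1$, and $h=h_n/h_n(\rho)$ has the required properties.

For Claim 2, let $G$ have real Taylor coefficients and be analytic and zero-free on the closed disk, with $G(0)>0$. Put $q(w)=G(w)(1-\rho w)$. On the circle, define
$$
W(\zeta)=\frac{\rho\,q(0)}{(\zeta-\rho)q(\zeta)}=\frac{\rho\,G(0)}{|\zeta-\rho|^2\,\zeta G(\zeta)},
\qquad
J(G,\rho)=\frac1{2\pi}\int_0^{2\pi}\omega\big(W(e^{i\theta})\big)\,d\theta .
$$
First take $G=H'$. Then $\overline W$ has the direction of the outward normal $\zeta H'(\zeta)$ at $H(\zeta)$, so $\omega(W)=\operatorname{Re}\big(W(H-1)\big)$. The residues of $W(H-1)/\zeta$ at $0$ and $\rho$ give
$$
J(H',\rho)=1-\frac{(1-H(\rho))\,H'(0)}{(1-\rho^2)\,H'(\rho)}<1\qquad(0\le\rho\le\rho_1).
$$
We can therefore fix a Taylor polynomial $G$ of $H'$ that is zero-free on the closed disk and has $\max_{0\le\rho\le\rho_1}J(G,\rho)<1$.

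Let $\psi(\theta)=n\theta-2\arg q(e^{i\theta})$, with $\psi(0)=0$. This function is odd, increases by $2\pi n$ over a period, and has $\psi'=n+O(1)$ uniformly in $\rho$. For large $n$, the solutions of $e^{i\psi}=-1$ thus form a node set that depends continuously on $\rho$. Its polynomial is
$$\Omega(w)=\big(q(w)+w^nq(1/w)\big)/q(0).$$
On the circle, $\Omega=q\,(1+e^{i\psi})/q(0)$. Differentiating at a node gives $\ell_j=q(0)/\big(q(\zeta_j)\psi'(\theta_j)\big)$, and so
$$S=\sum_j\frac{\omega(W(\zeta_j))}{\psi'(\theta_j)} .$$
Adjacent nodes are separated by the angle $(2\pi/n)(1+O(1/n))$. Hence these Riemann sums tend to $J(G,\rho)$, uniformly in $\rho$. ∎

The first lemma allows errors, which we need later.

**Lemma 2.4.** *Suppose that Assumption 2.1 holds and $\rho>0$. Let $h(w)=\sum_{j=1}^nh_jw^j$ be real, map the unit circle into $E_c$, and satisfy $h(\rho)=1$. There are $\delta,C>0$, depending only on $m,c,\rho,h$, with the following property. Suppose that, for $m\le k\le K$,*
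$$
x_{k+1}=Ay_k+e_k,\qquad\langle(I-A)y_k+e_k',\;y_k-x_j\rangle=0\quad(k-m\le j\le k),
$$
*where $\|e_k\|,\|e'_k\|\le\delta\max_{k-m\le j\le k}\|x_j\|$. Then*
$$\|x_k\|\le C\rho^k\max_{0\le j\le m}\|x_j\|\qquad(0\le k\le K+1).$$
*In particular, $R_m(c)\le\rho$.*

*Proof.* Let $a\in\mathbb C^d$ be a unit vector, $s=\|Aa\|\le c$, and $z\in E_c$. Then
$$
\operatorname{Re}\big[((I-A)a)^*(I-zA)a\big]\ge1-s|1+z|+s^2\operatorname{Re}z>0,
$$
because $E_c\subseteq E_s$ when $s>0$. By compactness, the middle expression is at least some $\eta>0$ for all $s\in[0,c]$ and all $z=h(\zeta)$ with $|\zeta|=1$.

Put $u_k=\rho^{-k}y_k$ and $p'_k=\rho^{-k}e'_k$ for $m\le k\le K$. Put $\hat x_k=\rho^{-k}x_{k+1}$ for $-1\le k\le K$. Extend these sequences by zero, and set $p=\hat x-Au$.

Combine the orthogonality relations for $x_{k+1-j}$, $1\le j\le n$, with the weights $h_j\rho^j$, which sum to one. This gives
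$$
\big\langle(I-A)u_k+p'_k,\;u_k-A(h*u)_k-(h*p)_k\big\rangle=0,
$$
where $*$ denotes convolution with the coefficients of $h$. The identity holds for every integer $k$, since its first factor vanishes outside $[m,K]$.

Sum over $k$ and apply Parseval's identity. With $\ell^2$ norms and $P=\|p\|+\|p'\|$, we obtain
$$\eta\|u\|^2\le C_1(\|u\|P+P^2).$$
Hence $\|\hat x\|\le\|u\|+P\le C_2P$. On the other hand, $p_k=\hat x_k$ for $k<m$, and $p_k=\rho^{-k}e_k$ for $m\le k\le K$. Thus
$$P\le C_3\Big(\max_{0\le j\le m}\|x_j\|+\delta\|\hat x\|\Big).$$
The constants do not depend on $K$, and $\delta=1/(2C_2C_3)$ gives the result. ∎

The second lemma also permits $c=1$. In that case, $\omega$ is given by its first formula with $\sigma=0$.

**Lemma 2.5.** *Let $0<c\le1$, and fix a node set and $\rho>0$. Let $\mu_j\ge\omega(v_j)$ be positive weights that sum to one and agree at conjugate nodes; such weights exist if $S<1$. Then there are a real normal matrix $\Lambda$ of order $n$, with $\|\Lambda\|\le c$, and sequences $x_k,y_k$, $k\in\mathbb Z$, that satisfy (2.1) with $A=\Lambda$ and $m_k=m$. Every $\mathcal X_k$ has full rank, $\|f(y_k)\|=\rho^k$, and $\|x_k\|=\rho^k\|x_0\|>0$.*

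*Proof.* We work in the real $n$-dimensional Euclidean space $\mathcal V$ of vectors in $\mathbb C^n$ whose entries at conjugate nodes are conjugate. Define
$$
\lambda_j=\frac{v_j}{\mu_j+v_j},\qquad\Lambda=\operatorname{diag}(\lambda_j),\qquad D=\operatorname{diag}(\rho/\zeta_j).
$$
For $\mu_j>0$, the inequality $\mu_j\ge\omega(v_j)$ is equivalent to $\mu_j^2+2\mu_j\operatorname{Re}v_j\ge\sigma^2|v_j|^2$, and thus to $|\lambda_j|\le c$. The same holds with strict inequalities. Also, $\lambda_j\ne0,1$. Set
$$
r_k=D^k(\sqrt{\mu_j})_{j=1}^n,\qquad y_k=(I-\Lambda)^{-1}r_k,\qquad x_{k+1}=\Lambda y_k .
$$
With $w_j=\zeta_j/\rho$, we have $\mu_j\lambda_j/(1-\lambda_j)=v_j=\ell_j/(w_j-1)$. For $1\le l\le n$, it follows that
$$
\rho^{-2k}\langle r_k,\,y_k-\Lambda y_{k-l}\rangle
=\sum_j\mu_j\frac{1-\lambda_jw_j^l}{1-\lambda_j}
=1-\sum_j\ell_j\big(1+w_j+\dots+w_j^{l-1}\big)=0 .
$$
The last equality holds because the $\ell_j$ are the Lagrange weights for evaluation at zero.

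So $x_{k-m},\dots,x_k$ lie in the hyperplane through $y_k$ orthogonal to $r_k$. These $n$ vectors are the columns of a Vandermonde matrix with rescaled rows, and hence are linearly independent. Their affine hull is therefore the whole hyperplane, which proves (2.1). The norm identities hold because $D/\rho$ is orthogonal. ∎

*Remark 2.6.* We call these sequences *geometric runs*. Suppose that the nodes are the $n$th roots of $-1$, that $\rho\le c$, and that $\mu_j=1/n$. Then $\ell_j=1/n$, $\Lambda=D$, and $y_k=x_k$, and any $n$ consecutive residuals are orthogonal. Since $\Delta x_j=f_j$, the matrices $\mathcal X_k^T\mathcal F_k$ are nonsingular and bidiagonal, and $\gamma_k=0$, including during start-up. This *plain run* is therefore also a standard run.

## 3. The depth needed for convergence

Theorem 2.2 guarantees convergence when the window is deep enough. We now determine how deep it must be.

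**Theorem 3.1.** *For every $c\in(0,1)$,*
$$
m\ge\frac3{(1-c)(1-\rho_*)}\quad\Longrightarrow\quad R_m(c)\le\frac{1+\rho_*}2<1.\tag{3.1}
$$
*For each $\varepsilon\in(0,1)$, the following hold for all $c$ sufficiently close to one and all $m\ge1$.*

*(a) If $\log m\ge(1+\varepsilon)\pi^2/(4\sigma)$, then $R_m(c)<1$.*

*(b) If $\log m\le(1-\varepsilon)\pi^2/(4\sigma)$, then $R_m(c)>1$. A run with factor greater than one exists for a real normal matrix of order $m+1$ and norm at most $c$.*

*Proof.* Take $\rho=(1+\rho_*)/2$. The disk of radius $r=1/c-1$ about the focus $1$ lies in $E_c$. If $H(\rho)$ lies in this disk, the Schwarz–Pick lemma applied to $H^{-1}$ gives
$$
\frac{H(\rho)-1}r\ge\frac{\rho-\rho_*}{1-\rho\rho_*}\ge\frac13 .
$$
Otherwise, $H(\rho)-1\ge r$. We also have $\rho/(1-\rho^2)\le1/(1-\rho_*)$ and $\sigma c<1$. Under the hypothesis of (3.1), the right side of (2.6) is therefore less than $r/3$. This proves (3.1), and (a) follows from (2.4).

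For (b), it suffices to find a node set with $S<1$ at $\rho=1$. Then $S<1$ for all $\rho$ near one, and Lemma 2.5 applies. Below, $\sigma$ is small, and implied constants depend only on $\varepsilon$.

Let $N=m+2$ and $p=\lfloor n/2\rfloor$. For $t\ge1/2$, define
$$
s(t)=\frac{2\sigma}\pi\max\Big\{0,\log\frac N{4t}\Big\},\qquad a(t)=\frac\sigma\pi\tan s(t).
$$
The hypothesis gives $s(t)\le(1-\varepsilon/2)\pi/2$. Thus $a=O(\sigma)$, the function $t\,a(t)$ has Lipschitz constant $O(\sigma)$, and $a(t)=0$ for $t\ge N/4$.

Write $t_j=j-\frac12$, $s_j=s(t_j)$, and $a_j=a(t_j)$. Take the nodes
$$
e^{\pm i\theta_j},\qquad\theta_j=\frac{2\pi}N(t_j-a_j),\qquad1\le j\le p,
$$
together with $-1$ if $n$ is odd.

*Claim.* For $1\le j\le p$,
$$
\arg v_j=-\frac\pi2+\pi a_j,\qquad|v_j|\le\frac{1+O(\sigma)}{\pi t_j\cos s_j}.\tag{3.2}
$$
If $-1$ is a node, its value of $\omega(v)$ is $(1+O(\sigma))(1-\cos(\pi/N))$.

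We first compute the values $v_j^0$ obtained when all $a_j$ are replaced by zero. In that case,
$$
\Omega(w)=\frac{1+w^N}{1+w}\quad(n\text{ even}),\qquad
\Omega(w)=\frac{(1+w^N)(1+w)}{1+2w\cos(\pi/N)+w^2}\quad(n\text{ odd}).
$$
Put $\theta_j^0=2\pi t_j/N$, and let $\chi=1$ for even $n$ and $\chi=\cos(\pi/N)$ for odd $n$. Differentiation gives
$$
v_j^0=-\frac iN\,\frac{\chi+\cos\theta_j^0}{\sin\theta_j^0},\qquad
\arg v_j^0=-\frac\pi2,\qquad|v_j^0|\le\frac1{\pi t_j}.\tag{3.3}
$$
At the node $-1$, the value is $-(1-\cos(\pi/N))/2$.

Now move the nodes. Recall that $\arg(1-e^{it})=(t-\pi)/2$ for $0<t<2\pi$. Hence angular displacements $d_j$ that sum to zero and preserve the order of the nodes change $\arg\ell_j$ by $-nd_j/2$. They change $\arg(\zeta_j-1)$ by $d_j/2$. With $d_j=-2\pi a_j/N$, this proves the first part of (3.2).

For the moduli, we use $|v_j|^{-1}=|\zeta_j-1|\prod_{l\ne j}|\zeta_j-\zeta_l|$ and
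$$
\log\left|\frac{\sin(\pi(x+e)/N)}{\sin(\pi x/N)}\right|=\frac ex+O\Big(\frac{e^2}{x^2}+\frac{|e|}N\Big)
\qquad\Big(\tfrac12\le|x|\le\tfrac{3N}4,\ |e|\le\tfrac14\Big).
$$
This range covers every factor that changes. The logarithms of $|\zeta_j\pm1|$ and $|\zeta_j-\bar\zeta_j|$ change by $O(\sigma)$. The other factors have $x=t_j\mp t_l$, and their error terms sum to $O(\sigma)$. With sums over $1\le l\le p$, we obtain
$$
\log\frac{|v_j|}{|v_j^0|}
=\sum_{l\ne j}\Big(\frac{a_j-a_l}{t_j-t_l}+\frac{a_j+a_l}{t_j+t_l}\Big)+O(\sigma)
=2\sum_{l\ne j}\frac{a_lt_l-a_jt_j}{t_l^2-t_j^2}+O(\sigma).
$$
By the Lipschitz bound, the terms with $l\le2j$ total $O(\sigma)$. For $l>2j$, the summand equals $a_l/t_l+O(\sigma t_j/t_l^2)$. Since $a(t)/t$ is nonincreasing,
$$
\log\frac{|v_j|}{|v_j^0|}=2\int_{t_j}^\infty\frac{a(t)}t\,dt+O(\sigma)
=\int_0^{s_j}\tan s\,ds+O(\sigma)=-\log\cos s_j+O(\sigma).
$$
This proves (3.2). At the node $-1$, the logarithm of each factor changes by $O(\sigma/N)$, and $v$ stays real and negative, so $\omega(v)=(1+1/c)|v|$. The claim follows.

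By (3.2),
$$
\omega(v_j)=|v_j|\Big(\sqrt{\sigma^2+\sin^2\pi a_j}-\sin\pi a_j\Big)
\le\frac{(1+O(\sigma))\,\sigma}{\pi t_j(1+\sin s_j)} .
$$
The function $1/\big(t(1+\sin s(t))\big)$ has derivative $O(t^{-2})$, so its sum and its integral differ by $O(1)$. The terms with $t_j>N/4$ also total $O(1)$. The $p$ conjugate pairs therefore contribute to $S$ at most
$$
\int_0^{s_1}\frac{ds}{1+\sin s}+O(\sigma)=1-\frac{\cos s_1}{1+\sin s_1}+O(\sigma).\tag{3.4}
$$
The quotient in (3.4) is bounded below by a positive constant depending only on $\varepsilon$. Thus $S<1$ for small $\sigma$ whenever $N$ exceeds some $N_0(\varepsilon)$. For $N\le N_0$, we have $s_1=O(\sigma)$, and so $S\le1-\cos(\pi/4)+O(\sigma)<1$. ∎

*Remark 3.2.* The undisplaced nodes already give an explicit bound. For odd $m$, (3.3) yields
$$S\le\frac{4\sigma}\pi\sum_{j=1}^p\frac1{2j-1}\le\frac{2\sigma}\pi(2+\log m).$$
Hence, for every $c\in(0,1)$,
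$$
m\text{ odd},\quad\log m<\frac\pi{2\sigma}-2\quad\Longrightarrow\quad R_m(c)>1.\tag{3.5}
$$
For odd $m$, the matrices in (3.5) and Theorem 3.1(b) can also be taken firmly nonexpansive. Move every pair of nodes slightly toward $1$. Then $\operatorname{Re}v_j>0$ for all $j$ and all $\rho$ near one. This gives $\operatorname{Re}(1/\lambda_j)>1$, and so $\langle\Lambda x,x\rangle\ge\|\Lambda x\|^2$.

At depth one, the two lemmas give the threshold exactly.

**Proposition 3.3.** *Let $c_1=\big(1+4/(3\sqrt3)\big)^{-1/2}\approx0.7517$. Then $R_1(c)<1$ for $c<c_1$, and $R_1(c)>1$ for $c>c_1$.*

*Proof.* For the nodes $e^{\pm i\theta}$ and $\rho=1$, we have $v=e^{-3i\theta/2}/\big(4\sin\theta\sin(\theta/2)\big)$. The inequality $S<1$ reduces to $\sigma^2<2\sin^2\theta\cos\theta$. At $\cos\theta=1/\sqrt3$, this says $c>c_1$.

Conversely, take $h(w)=(2w+w^2)/3$ and $t=\cos\theta$. At $c=c_1$, expansion gives
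$$
1-c^2\big(\operatorname{Re}h(e^{i\theta})\big)^2-\frac{\big(\operatorname{Im}h(e^{i\theta})\big)^2}{\sigma^2}
=\frac{4c^2}{9\sigma^2}\Big(t-\frac1{\sqrt3}\Big)^2\Big(t^2+\Big(2+\frac2{\sqrt3}\Big)t+1+\frac4{\sqrt3}\Big).
$$
The last quadratic has negative discriminant, so $h$ maps the circle into $\overline{E_{c_1}}$. For $c<c_1$, Lemma 2.4 applies to $h/h(\rho)$ with $\rho$ slightly below one. ∎

We close this section with a Type I counterpart of the local theorem in [12].

**Corollary 3.4.** *Suppose that $g$ is differentiable at a fixed point $x_*$, that $\|g'(x_*)\|\le c<1$, and that $m$ satisfies the hypothesis of (3.1). For each $M$, every standard run that starts sufficiently near $x_*$, and in which step 3 is always solved with $\|\gamma_k\|\le M$, converges with factor at most $(1+\rho_*)/2$.*

*Proof.* Take $x_*=0$ and $A=g'(0)$. Put $e_k=f_k-\mathcal F_k\gamma_k-(A-I)y_k$ and $e_k'=-e_k$. Then $e_k$ is a combination, with bounded coefficients, of the remainders $g(x_j)-Ax_j$ in the window. So the hypotheses of Lemma 2.4 hold while the iterates remain in a small ball. The first $m$ iterates are $O(\|x_0\|)$. For small $\|x_0\|$, the bound of the lemma keeps all later iterates in the ball, by induction on $K$. ∎

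## 4. The standard start

A geometric run usually does not begin as Algorithm T1 prescribes. We give two ways of reaching such runs from the standard start. The first is exact.

**Theorem 4.1.** *Let $m\ge1$ and $0<c\le1$. There are a real matrix $A$ of order $3m+1$, with $\|A\|<c$, and a standard run for $g(x)=Ax$ whose factor exceeds $c$. Every $\mathcal X_k^T\mathcal F_k$ is nonsingular, and the $\gamma_k$ are bounded. For $c=1$, the iterates tend to infinity.*

*Remark 4.2.* By scaling, $x_0$ can be arbitrarily close to $x_*$. Thus neither the linear nor the local Toth–Kelley bound carries over to Type I at any depth, which answers the question noted in [14] for these bounds.

*Proof.* Let $\Lambda_0$, $x_k^0=y_k^0$, and $r_k=(I-\Lambda_0)y_k^0$ describe the plain run of Remark 2.6 with $\rho=c$. Put $T=2mn$. We prove two claims.

*Claim 1.* There are geometric runs with $\|\Lambda\|<c<\rho$ for which $\Lambda$ and $y_{T+1},\dots,y_{T+n}$ are arbitrarily close to their values in the plain run.

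*Claim 2.* Every sufficiently close such run eventually coincides with a standard run for $\Lambda\oplus B$, where $B$ is nilpotent of order $2m$ and $\|B\|<c$.

In the plain run, $\omega(v_j)=1/n$ and $S=1$. Vary the nodes symmetrically, with $\rho=c$ fixed, and let $\partial$ denote the derivative at the plain run. Define $\mu_j=\omega(v_j)$ and $\lambda_j=v_j/(\mu_j+v_j)$, so that $|\lambda_j|=c$ throughout. Then
$$
0=\operatorname{Re}\,\partial\log\lambda_j=\operatorname{Re}\big[(1-\lambda_j)(\partial\log v_j-\partial\log\mu_j)\big].
$$
At the plain run, $\lambda_j=ce^{-i\theta_j}$ and $\partial\log v_j=\partial\log\ell_j-i\,\partial\theta_j/(1-\lambda_j)$. As in section 3, $\partial\arg\ell_j=-n\,\partial\theta_j/2$. Also, $\sum_j\partial\log|\ell_j|=0$, because $\sum_{l\ne j}\cot((\theta_j-\theta_l)/2)=0$ for equally spaced nodes. Consequently,
$$
\partial S=\frac12\sum_j\frac{c\sin\theta_j}{1-c\cos\theta_j}\,\partial\theta_j .
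$$
Since $n\ge2$, there is a nonreal pair of nodes. Moving it slightly toward $1$ makes $S<1$, and this persists for some $\rho>c$. Lemma 2.5 with the weights $\omega(v_j)/S$ proves Claim 1.

For Claim 2, we first choose coordinates for the state to be reached. Set
$$\phi_\Lambda(y,y')=\langle(I-\Lambda)y,\;y-\Lambda y'\rangle .$$
For $Y=(y_{T+1},\dots,y_{T+n})\in\mathcal V^n$, define
$$
\Phi_\Lambda(Y)=\big(\phi_\Lambda(y_k,y_j)\big)_{j<k},\qquad\Pi(Y)=\big(\langle r_k,\Lambda_0y_j\rangle\big)_{k\le j},
$$
with both indices in $\{T+1,\dots,T+n\}$. By (2.1), every run for $\Lambda$ has $\Phi_\Lambda(Y)=0$. At the plain run, the linearization of $\phi_{\Lambda_0}(y_k,y_j)=0$ is
$$
\langle r_k,\Lambda_0\dot y_j\rangle=\langle r_k,\dot y_k\rangle+\langle(I-\Lambda_0)\dot y_k,\;y_k^0-\Lambda_0y_j^0\rangle.\tag{4.1}
$$
Any $n$ consecutive $r_k$ form a basis, and $\Lambda_0$ is invertible. Descending induction on $j$ therefore shows that $(\Phi_{\Lambda_0},\Pi)$ has a nonsingular derivative. It follows that $(\Phi_\Lambda,\Pi)$ is injective on a fixed neighborhood of the plain state for all $\Lambda$ near $\Lambda_0$. So we need only match $\Pi(Y)$.

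Let $B$ be the shift $\mathbf e_0\mapsto\mathbf e_1\mapsto\dots\mapsto\mathbf e_{2m-1}\mapsto0$, and put $\mathbf e_k=0$ for $k\ge2m$. Give its space an inner product with Gram matrix $\Gamma$ near
$$\Gamma_0=\eta\operatorname{diag}\big((c/2)^{2j}\big)_{j=0}^{2m-1},$$
where $\eta>0$ will be chosen below. In this inner product, $\|B\|<c$. An orthonormal basis converts the final example to the Euclidean inner product.

Consider the standard run for $A=\Lambda\oplus B$ from $x_0=(u,(I-B)^{-1}\mathbf e_0)$. At $(\Lambda,u,\Gamma)=(\Lambda_0,x_0^0,\Gamma_0)$, the argument of Remark 2.6 gives $\gamma_k=0$, $f_k=-(r_k,\mathbf e_k)$, and nonsingular systems in step 3. Any fixed number of iterates therefore depend smoothly on $(\Lambda,u,\Gamma)$ near this point.

For any coefficients $\gamma_k$, induction on $l$ shows that the second component of $x_k$ lies in the range of $B^l$ for $k\ge1+(l-1)n$. Hence $y_k\in\mathcal V$ for $k\ge T$, and $\Phi_\Lambda(Y)=0$.

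We show next that, for small $\eta>0$, the map $(u,\Gamma)\mapsto\Pi(Y)$ has a surjective derivative. The linearized iteration is
$$
\dot x_0=\dot y_0=(\dot u,0),\qquad\dot x_{k+1}=A\dot y_k,\qquad\dot y_k=\dot x_k-\mathcal X_k\dot\gamma_k,\tag{4.2}
$$
$$
\langle(A-I)\dot y_k,f_j\rangle+\langle f_k,\Delta\dot x_j\rangle+\dot\Gamma_{kj}=0\qquad(k-m_k\le j<k),\tag{4.3}
$$
where $\dot\Gamma_{kj}=0$ for $k\ge2m$.

For $k<2m$, each equation in (4.3) contains its own free entry of $\dot\Gamma$. Thus $\dot u,\dot\gamma_1,\dots,\dot\gamma_{2m-1}$ can be prescribed arbitrarily. For $k\ge2m$, (4.3) determines $\dot\gamma_k$ through a matrix that remains nonsingular at $\eta=0$. So $\Pi(\dot Y)$ is a linear function of the prescribed quantities, and this function is continuous in $\eta\ge0$. It suffices to prove that it is onto at $\eta=0$, where only the $\mathcal V$-components enter the equations for $k\ge2m$.

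Given a target value of $\Pi$, choose $\dot Y^*$ that has this value and satisfies (4.1) for $T<j<k\le T+n$. Extend it backward: for $j=T,T-1,\dots,m-1$, determine $\dot y_j^*$ from (4.1) with $k=j+1,\dots,j+n$. Put $\dot x^*_{j+1}=\Lambda_0\dot y_j^*$.

Equation (4.1) with $j=k-1$ says that $\dot y_k^*-\dot x_k^*\perp r_k$. For $k\ge m$, the $\mathcal V$-components of the columns of $\mathcal X_k$ span $r_k^\perp$, so the last equation in (4.2) defines $\dot\gamma_k^*$. Subtracting the equations (4.1) for consecutive $j$ gives (4.3) for $k\ge2m$. Now prescribe
$$
\dot u=\Lambda_0^{-m}\dot x_m^*,\qquad\dot\gamma_k=0\quad(k<m),\qquad\dot\gamma_k=\dot\gamma_k^*\quad(m\le k<2m).
$$
The $\mathcal V$-components of the resulting solution agree with the starred sequence for $m\le k\le T+n$. This proves surjectivity.

Fix a suitable $\eta>0$. By the implicit function theorem, we can choose $(u,\Gamma)$ near $(x_0^0,\Gamma_0)$ so that $\Pi(Y)$ equals its value on the given geometric run. Both states satisfy $\Phi_\Lambda=0$, so they are equal. Then $x_{T+2},\dots,x_{T+n+1}$ agree in the two runs, and so do all later iterates. This proves Claim 2.

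The systems in step 3 are nonsingular by continuity for $k\le T+n$. For later $k$, they are nonsingular because $\mathcal X_k$ has full rank and $\|\Lambda\|<1$. Finally, $\gamma_k$ is constant along a geometric run. ∎

Theorem 4.1 reaches only geometric runs near the plain one. Small errors let us reach the extremal runs as well. A *$\delta$-perturbed standard run* follows Algorithm T1, except that at finitely many steps $k\ge m$,
$$x_{k+1}=g(y_k)+e_k,\qquad\|e_k\|\le\delta\|f(y_k)\|.$$
By (2.2) and Lemma 2.4, every upper bound $\rho$ obtained above from a polynomial $h$ also holds for these runs when $\delta$ is small. The lower bounds hold for every $\delta>0$.

**Theorem 4.3.** *Suppose that either $0<\rho<\rho_*(c)$ and $m$ is sufficiently large, or $(m,c)$ is as in Theorem 3.1(b) and $\rho>1$ is sufficiently close to one. Then, for every $\delta>0$, some real normal matrix with $\|A\|\le c$ has a $\delta$-perturbed standard run with factor $\rho$. The order of $A$ may depend on $\delta$.*

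*Proof.* We again use two claims.

*Claim 1.* The geometric run constructed in section 2 or 3 is joined to a plain run by a continuous path of geometric runs with $\|\Lambda\|\le c$.

*Claim 2.* Every such path yields a $\delta$-perturbed standard run whose factor is that of its endpoint.

For Claim 1, we first decrease $\rho$ toward zero while keeping $S<1$. In the first case, Claim 2 in the proof of Theorem 2.2 does this.

In the second case, keep the nodes fixed and decrease $\rho$ to one. A further decrease multiplies $v_j$ by $\kappa_j=\rho(\zeta_j-1)/(\zeta_j-\rho)$. Here $|\kappa_j|\le1$, and $0\le\arg\kappa_j\le\pi/2$ when $\operatorname{Im}\zeta_j>0$. By (3.2), the new argument lies in $[-\pi/2+\pi a_j,\ \pi a_j]$. Since $\pi a_j\le\pi/4$ for small $\sigma$, its cosine is at least the original one. The ratio $\omega(v)/|v|$ decreases with $\cos\arg v$, so $\omega(v_j)$ does not exceed its value at $\rho=1$. The same holds at the node $-1$, where $0<\kappa\le1$.

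Next, move the angles linearly to those of the $n$th roots of $-1$. The node sets involved form a compact family, so $S=O(\rho)$ uniformly. Thus $S<1$ along the way if $\rho<c$ has been made small enough. Use the weights $\mu_j=\omega(v_j)+(1-S)/n$ throughout, and at the end move them linearly to $1/n$. This proves Claim 1.

For Claim 2, parametrize the path by $t\in[0,1]$, with the plain run at $t=0$. Write its runs as $x_k(t)=D(t)^kx_0(t)$. For a large integer $J$, let
$$A=\Lambda(0)\oplus\Lambda(1/J)\oplus\dots\oplus\Lambda(1).$$
For $l\le Jt\le l+1$, define an isometry $U_t$ that places $\cos(\pi(Jt-l)/2)\,x$ in block $l$ and $\sin(\pi(Jt-l)/2)\,x$ in block $l+1$. Then $U_t$ is continuous in $t$, and
$$\eta_J:=\max_t\|AU_t-U_t\Lambda(t)\|\to0\qquad(J\to\infty).$$
For a large integer $K$, put
$$
t_k=\min\{1,\max\{0,(k-m)/K\}\},\qquad P_k=D(t_0)\cdots D(t_{k-1}),\qquad x_k=U_{t_k}P_kx_0(t_k).
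$$
Acting on each block, $P_k$ commutes with $A$ and is a positive multiple of an orthogonal matrix. It therefore commutes with the step (2.1). The points $x_0,\dots,x_m$ form an exact standard start, and all steps with $k\ge K+2m$ are exact.

For any other $k\ge m$, put $t=t_k$. For $-m\le l\le1$, the vector $P_k^{-1}x_{k+l}$ differs from $U_tx_l(t)$ by $o(1)$ as $K\to\infty$, uniformly in $k$. Its residual differs from $U_t(\Lambda(t)-I)x_l(t)$ by $O(\eta_J)+o(1)$.

Along the compact path, the windows and the inverses of the matrices in step 3 are bounded. So steps 3 and 4 are Lipschitz in the iterates and residuals near these windows, with a constant independent of the dimension. The reference step is exact and has $\|f(y_0(t))\|=1$. Hence
$$\frac{\|x_{k+1}-Ay_k\|}{\|f(y_k)\|}=O(\eta_J)+o(1).$$
Choosing first $J$ and then $K$ makes this at most $\delta$. ∎

## 5. Practical considerations

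The exponential depth requirement comes from sliding the window. Without truncation, and until the solution is found, the affine hull of $x_0,\dots,x_k$ is $x_0$ plus the $k$th Krylov space [13]. It contains the $k$th iterate of ordinary fixed-point iteration, so (2.2) gives
$$\|f(y_k)\|\le\frac{c^k}{\sqrt{1-c^2}}\,\|f_0\|.$$
The untruncated method therefore has factor at most $c$. If the method is restarted from $y_m$ after every $m$ steps, it converges whenever $c^m<\sqrt{1-c^2}$. A restart length of order $(1-c)^{-1}\log\big(1/(1-c)\big)$ thus suffices.

At $c=0.99$, for instance, every restart length $m\ge195$ gives convergence. With a sliding window, (3.5) gives a divergent run, from a suitable initial window, at every odd depth below $8000$. This contrast supports the use of restarts in [14], [15].

Two limits on this comparison should be kept in mind. The examples have dimension greater than $m$, and they describe the worst case rather than typical behavior. Also, a standard run with large $m$ may meet its stopping tolerance before the window fills. The lower bounds concern what can happen once it slides.

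## 6. Concluding summary

The parallel between the two Anderson methods established in [13] does not extend to their convergence under truncation. Over linear contractions of norm at most $c$, in all dimensions and with arbitrary initial windows, the worst-case factor of the Type I method tends to $\rho_*(c)>c$ as the depth grows (Theorem 2.2). As $c\to1$, convergence sets in when $\log m$ is asymptotic to $\pi^2/(4\sqrt{1-c^2})$ (Theorem 3.1). The same bounds govern standard runs with arbitrarily small step errors (Theorem 4.3).

For exact standard runs, all of our upper bounds apply. Theorem 4.1 shows that, at every depth, such runs can be slower than fixed-point iteration and can diverge. We have not proved that they attain $\rho_*(c)$ or that they require exponential depth, and these two questions remain open.

## References

[1] D. G. Anderson, *Iterative procedures for nonlinear integral equations*, J. Assoc. Comput. Mach., 12 (1965), pp. 547–560.

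[2] H. Fang and Y. Saad, *Two classes of multisecant methods for nonlinear acceleration*, Numer. Linear Algebra Appl., 16 (2009), pp. 197–221.

[3] C. Garner, G. Lerman, and T. Zhang, *Improved convergence factor of windowed Anderson acceleration for symmetric fixed-point iterations*, arXiv:2311.02490.

[4] W. B. Jones, O. Njåstad, and W. J. Thron, *Moment theory, orthogonal polynomials, quadrature, and continued fractions associated with the unit circle*, Bull. London Math. Soc., 21 (1989), pp. 113–152.

[5] G. Lerman and T. Zhang, *When windowed Anderson acceleration converges faster*, arXiv:2610.30073.

[6] L. Lessard, B. Recht, and A. Packard, *Analysis and design of optimization algorithms via integral quadratic constraints*, SIAM J. Optim., 26 (2016), pp. 57–95.

[7] V. V. Mai and M. Johansson, *Anderson acceleration of proximal gradient methods*, in Proceedings of the 37th International Conference on Machine Learning, 2020.

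[8] A. Megretski and A. Rantzer, *System analysis via integral quadratic constraints*, IEEE Trans. Automat. Control, 42 (1997), pp. 819–830.

[9] Z. Nehari, *Conformal Mapping*, McGraw-Hill, New York, 1952.

[10] T. Quartz, J. Liu, and H. De Sterck, *On the global convergence of Anderson acceleration*, arXiv:2612.02735.

[11] G. Szegő, *On conjugate trigonometric polynomials*, Amer. J. Math., 65 (1943), pp. 532–536.

[12] A. Toth and C. T. Kelley, *Convergence analysis for Anderson acceleration*, SIAM J. Numer. Anal., 53 (2015), pp. 805–819.

[13] H. F. Walker and P. Ni, *Anderson acceleration for fixed-point iterations*, SIAM J. Numer. Anal., 49 (2011), pp. 1715–1735.

[14] F. Wei, C. Bao, Y. Liu, and G. Yang, *Convergence analysis for restarted Anderson mixing and beyond*, arXiv:2307.02062.

[15] J. Zhang, B. O'Donoghue, and S. Boyd, *Globally convergent type-I Anderson acceleration for nonsmooth fixed-point iterations*, SIAM J. Optim., 30 (2020), pp. 3170–3197.
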